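\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\soft}{\mathcal{S}}
\newcommand{\uhat}{\widehat{u}}
\DeclareMathOperator{\Lip}{Lip}

\title{The price of Lipschitz stability for sparse regularization in the scale of sequence spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear ill-posed problems whose operator $A$ maps $\ell_r$ into a Banach space $V$, with $\|Au\|_V$ equivalent to a weaker norm $\|u\|_a$. Plato and Hofmann showed that variational regularization recovers solutions from $\ell_q$ at a rate $\delta^\gamma$ in the noise level $\delta$, whatever the space $V$ is. We ask how stable a method of this accuracy can be, and find that the answer does depend on $V$. If $A(\ell_a)$ is complemented, the smallest possible Lipschitz constant is of order $\delta^{\gamma-1}$. In general, an additional factor $\kappa^{\max\{1/2,\,1-1/r\}}$ is sufficient, where $\kappa$ is the number of entries that have to be resolved. This factor is necessary for every such operator into a space $C(K)$. We also determine the whole trade-off between accuracy and Lipschitz constant, up to constant factors. The method that attains it averages the minimizers of Tikhonov functionals with a randomly thinned and tilted $\ell_1$ penalty. It has sparse values and covers the oversmoothing case.
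\end{abstract}

\section{Introduction}
\label{sec:intro}

The subject of this paper is the quantitative stability of regularization methods in the real sequence spaces $\ell_s$, $0<s\le\infty$, with (quasi-)norms $\|\cdot\|_s$. We begin with some notation. For $k\in\N$, let $\Sigma_k$ be the set of sequences with at most $k$ non-zero entries, and let
\[
\sigma_k(u)_s=\inf\{\|u-w\|_s \mid w\in\Sigma_k\}
\]
be the error of best $k$-term approximation. It is attained by keeping $k$ entries of largest modulus. Soft thresholding at level $t\ge0$ is given by $\soft_t(y)_i=\operatorname{sign}(y_i)\max\{|y_i|-t,0\}$, and it satisfies
\begin{equation}
\label{eq:soft}
|\soft_t(y)_i-\soft_{t'}(y')_i|\le|y_i-y_i'|+|t-t'|.
\end{equation}
The following facts are standard, cf.~\cite[Chapter 2]{FR13} for the first one.

\begin{lemma}
\label{lem:basics}
Let $k\in\N$.
\begin{itemize}
\item[(a)] For $0<q<s<\infty$ and $u\in\ell_q$ we have $\sigma_k(u)_s\le k^{1/s-1/q}\|u\|_q$.
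\item[(b)] For $1\le r<a<\infty$ and $u,u'\in\ell_r$ we have
\[
\|u-u'\|_r\le(2k)^{1/r-1/a}\|u-u'\|_a+\sigma_k(u)_r+\sigma_k(u')_r .
\]
\item[(c)] If $1\le s<\infty$, $y\in\ell_s$ and $t\ge k^{-1/s}\sigma_k(y)_s$, then $\soft_t(y)\in\Sigma_{2k}$ and $\|\soft_t(y)-y\|_s\le(2k)^{1/s}t$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), note that all but $k$ entries of $u$ are bounded by $k^{-1/q}\|u\|_q$. For (b), apply H\"older's inequality on the positions of the $k$ largest entries of $u$ and of $u'$, and the triangle inequality elsewhere. In (c), the entries other than the $k$ largest satisfy $\sum|y_i|^s\le kt^s$, so at most $k$ of them exceed $t$ in modulus. Moreover, $|\soft_t(y)_i-y_i|=\min\{|y_i|,t\}$.
\end{proof}

Throughout, we fix indices
\begin{equation}
\label{eq:parameters}
0<q<r,\qquad 1\le r<a<\infty,
\end{equation}
which play the following roles:
\begin{itemize}
\item the solution lies in the ball $B_q=\{u\in\ell_q\mid\|u\|_q\le1\}$,
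\item errors and Lipschitz constants refer to the norm $\|\cdot\|_r$,
\item the data control the norm $\|\cdot\|_a$.
\end{itemize}
More precisely, we consider the equation
\begin{equation}
\label{eq:opeq}
Au=v\qquad(u\in\ell_r,\ v\in V),
\end{equation}
where $V$ is a real Banach space and $A$ is the restriction to $\ell_r$ of a linear operator on $\ell_a$, denoted by the same letter, with
\begin{equation}
\label{eq:twosided}
d_1\|u\|_a\le\|Au\|_V\le d_2\|u\|_a\qquad(u\in\ell_a)
\end{equation}
and $0<d_1\le d_2<\infty$. We write $X\lesssim Y$ if $X\le CY$ with a constant that depends only on $q,r,a,d_1,d_2$, unless stated otherwise. The notation $X\asymp Y$ means $X\lesssim Y\lesssim X$.

This is the setting of Plato and Hofmann \cite{PH25}; for related work on oversmoothing see \cite{CHY21,MH21}. For data $v^\delta$ with noise level $\delta$, they minimize
\begin{equation}
\label{eq:Tik}
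\|Au-v^\delta\|_V^\sigma+\alpha\|u\|_p^p,\qquad 0\le p\le q,\quad\sigma>0,
\end{equation}
where for $p=0$ the penalty counts the non-zero entries. With an a priori choice of $\alpha$, they obtain the error $\mathcal{O}(\delta^\gamma)$ in $\ell_r$, where
\begin{equation}
\label{eq:gamma}
\gamma=\frac ar\cdot\frac{r-q}{a-q}.
\end{equation}
The geometry of $V$ does not enter this result at all. Their stability statement, on the other hand, is qualitative, and the minimizers need not depend continuously on the data. For instance, if $A$ is the identity of $V=\ell_a$, $\sigma=a$ and $p=0$, they are obtained by hard thresholding.

This suggests a question. \emph{Can the rate $\delta^\gamma$ be attained in every data space by a Lipschitz continuous method, and how large must the Lipschitz constant be?} Linear methods are of no help. For a bounded linear map $R:V\to\ell_r$, the operator $RA:\ell_a\to\ell_r$ is compact by Pitt's theorem \cite[Section 2.1]{AK06}. It sends the unit sequences to a null sequence, so the worst-case error of $R$ on $B_q$ is at least $1$, even for exact data.

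We show that the first part of the question has a positive answer, and we settle the second part up to constant factors.

Let us indicate the closest earlier work. Lipschitz and H\"older estimates for $\ell_p$-regularized solutions are given in \cite{ANU23} for $p>1$ and in \cite{BBH23} for $p=1$, in both cases for finitely many measurements and smooth misfit functionals. Lipschitz continuous, instance optimal decoders for sparse vectors are constructed in \cite{CDPW22} from Kirszbraun's theorem, which is a Hilbert space result. Lower bounds for the Lipschitz constants of accurate methods are derived in \cite{GAHA25} by comparing two solutions with similar data. In our setting, such a comparison gives only the general lower bound in Theorem~\ref{th:main}(a). Lipschitz selections of near-best approximations from finite-dimensional subspaces and from convex sets are studied in \cite{Alb95,Mar98}; see also the survey \cite{ART23}. In contrast, the set $\Sigma_k$ is neither convex nor locally compact, and no smoothness or convexity is assumed of $V$. To our knowledge, sharp bounds have not been available in this situation. The sources of the techniques are named where they are used.

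\subsection{Outline}
Section~\ref{sec:main} contains the main result, together with comments and examples. In Section~\ref{sec:wellposedness} we introduce randomized Tikhonov functionals and show that their averaged minimizers are well defined. These averages are turned into a Lipschitz continuous method in Section~\ref{sec:method}. Section~\ref{sec:lower} provides the matching lower bounds and completes the proof of the main result. Open problems are collected in Section~\ref{sec:outlook}.

\section{Accuracy versus stability}
\label{sec:main}

\begin{definition}
For $\delta>0$, let $V_\delta$ be the set of all $v\in V$ such that $\|Au-v\|_V\le\delta$ for some $u\in B_q$. For $\eps>0$, we denote by $L(\delta,\eps)$ the infimum of the Lipschitz constants $\Lip(R)$ of all maps $R:V_\delta\to\ell_r$ with
\begin{equation}
\label{eq:accuracy}
\|R(v)-u\|_r\le\eps\qquad\text{whenever } u\in B_q,\ \|Au-v\|_V\le\delta .
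\end{equation}
\end{definition}

The result is expressed through the numbers
\begin{equation}
\label{eq:kappa}
\kappa=\eps^{-\frac{qr}{r-q}},\qquad
\mu=\max\{1,\delta^a\kappa^{a/q}\},\qquad
\nu=\max\Big\{\frac12,\,1-\frac1r\Big\}.
\end{equation}
Since $\eps=\kappa^{1/r-1/q}$, accuracy $\eps$ requires resolving about $\kappa$ entries of size $\kappa^{-1/q}$. The number $\mu$ indicates how many entries of this size the noise can hide. The inequality $\delta^\gamma\le\eps$ is equivalent to $\delta\le\kappa^{1/a-1/q}$, so that $1\le\mu\le\kappa$ holds for $\delta^\gamma\le\eps\le1$. Finally, put
\begin{equation}
\label{eq:Lambda}
\Lambda(\delta,\eps)=
\begin{cases}
\kappa^{1/r+1/2-1/a}&\text{if } a\le2,\\[1mm]
\kappa^{1/r}\mu^{\nu-1/a}&\text{if } a>2.
\end{cases}
\end{equation}

\begin{theorem}
\label{th:main}
Assume \eqref{eq:parameters} and \eqref{eq:twosided}. There is a constant $c_0\ge1$, depending only on $q,r,a,d_1,d_2$, such that the following holds for all $\delta>0$ and $c_0\delta^\gamma\le\eps\le1/4$.
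\begin{itemize}
\item[(a)] For every space $V$ and every operator $A$,
\[
\kappa^{1/r-1/a}\lesssim L(\delta,\eps)\lesssim\Lambda(\delta,\eps).
\]
The upper bound is realized by a map that is defined and has this Lipschitz bound on all of $V$, and whose values have $\mathcal{O}(\kappa)$ non-zero entries.
\item[(b)] If $V=C(K)$ for a compact Hausdorff space $K$, then for every operator $A$,
\[
L(\delta,\eps)\asymp\Lambda(\delta,\eps).
\]
\item[(c)] If $A:\ell_a\to V$ has a bounded linear left inverse $P$, i.e.~if $A(\ell_a)$ is complemented in $V$, then
\[
L(\delta,\eps)\asymp\kappa^{1/r-1/a}.
\]
In this item, $c_0$ and the implied constants may also depend on $\|P\|$.
\end{itemize}
\end{theorem}

The substance of the theorem lies in the upper bound of (a) and in (b). The remaining statements are elementary and serve for comparison. The proof is completed in Section~\ref{sec:proof}. We first comment on the result.

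\begin{remark}\mbox{}
\begin{enumerate}
\item The restriction on $\eps$ is necessary up to the value of $c_0$. For $\delta\le d_2$, let $n$ be the smallest integer with $d_2n^{1/a-1/q}\le\delta$, and let $u$ have $n$ entries equal to $n^{-1/q}$ and zeros otherwise. Both $u$ and $-u$ are compatible with the data $v=0$. Hence every method has an error of at least $\|u\|_r\asymp\delta^\gamma$.

\item For order optimal methods, i.e.~for $\eps=c_0\delta^\gamma$, we have $\mu\asymp\kappa\asymp\delta^{-qa/(a-q)}$. This is the sparsity level obtained in \cite{PH25} for $p=0$. The theorem then gives
\[
L\asymp\delta^{\gamma-1}\quad\text{in case (c)},\qquad
L\asymp\delta^{\gamma-1}\kappa^{\nu}\quad\text{in case (b)}.
\]
For $r>2$, the loss $\kappa^\nu$ is larger than the Kadec--Snobar bound $\kappa^{1/2}$ for projections onto subspaces of dimension $\kappa$. It therefore cannot be explained by projection constants alone.

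\item For $a\le2$, the order of $\Lambda$ depends on the required accuracy only. For $a>2$ there is a transition at $\eps=\delta^{1-q/r}$. Above this value we have $\mu=1$, and the noise has no influence on stability. Below it, the factor $\mu^{\nu-1/a}$ appears.

\item Item (b) includes $V=\ell_\infty$ and $V=L^\infty(0,1)$. Every Banach space is isometric to a subspace of some $C(K)$. Thus every problem \eqref{eq:opeq} becomes a worst case if we admit more perturbations, without changing any of the norms $\|Au\|_V$.
\end{enumerate}
\end{remark}

\begin{example}
Let $r=2<a$ and $\frac1q+\frac1a=1$, as in the example of \cite{PH25}, so that $\gamma=\frac12$. If $A$ is the embedding into $V=\ell_a$, the rate $\delta^{1/2}$ is compatible with a Lipschitz constant of order $\delta^{-1/2}$. If $\ell_a$ is instead placed isometrically in $V=C[0,1]$, then the smallest Lipschitz constant is of order $\delta^{-(a-1)/(a-2)}$, which exceeds even $\delta^{-1}$.
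\end{example}

\begin{example}
\label{ex:rademacher}
Let $Au=\sum_iu_i\phi_i\in V=L^s(0,1)$, where the $\phi_i$ are the Rademacher functions, $1\le s<\infty$ and $r<2$. By Khintchine's inequality, \eqref{eq:twosided} holds with $a=2$, so the convergence rate is the same for all $s$. For $s>1$, Khintchine's inequality in the dual space shows that $Pv=(\int v\phi_i)_i$ is a bounded left inverse, and hence $L\asymp\kappa^{1/r-1/2}$. For $s=1$ we have $L\asymp\kappa^{1/r}$, cf.~Remark~\ref{rem:final}. So the worst case also occurs for a classical operator into $L^1$.
\end{example}

\section{Randomized Tikhonov functionals and their well-posedness}
\label{sec:wellposedness}

We use the probability density $\rho(t)=2\cos^2(\pi t)$ on $(-\frac12,\frac12)$, which vanishes at both end points. Its logarithmic derivative $\psi(t)=\rho'(t)/\rho(t)=-2\pi\tan(\pi t)$ satisfies
\begin{equation}
\label{eq:score}
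\int\psi\rho\,dt=0,\qquad\int\psi^2\rho\,dt=4\pi^2,\qquad
\int g'\rho\,dt=-\int g\psi\rho\,dt
\end{equation}
for every Lipschitz function $g$ on this interval.

Let $0<\theta\le1$. Consider independent random variables $\eta_1,\xi_1,\eta_2,\xi_2,\ldots$, where $\eta_i\in\{0,1\}$ with $\Prob(\eta_i=1)=\theta$, and where $\xi_i\in(-\frac12,\frac12)$ has density $\rho$. For $v\in V$ and $\beta>0$, define
\begin{equation}
\label{eq:T}
T_{v,\beta}(u)=\beta^{1-a}\|Au-v\|_V^a+\sum_{i=1}^\infty\eta_i\big(|u_i|-\xi_iu_i\big)\qquad(u\in\ell_a),
\end{equation}
and let $M_{v,\beta}=\inf_{u\in\ell_a}T_{v,\beta}(u)$. Up to a factor, this is \eqref{eq:Tik} with $\sigma=a$, $p=1$ and $\alpha=\beta^{a-1}$, except that the $\eta_i$ thin out the penalty and the $\xi_i$ tilt it. The $i$-th term of the penalty lies between $\frac12\eta_i|u_i|$ and $\frac32\eta_i|u_i|$.

The next proposition expresses averaged minimizers through minimal values. In finite dimensions this identity is well known. It underlies the Steiner point \cite{PY89}, Sellke's functional Steiner point \cite{Sel20} and perturbed optimizers \cite{ALT16,BBT20}. Here the tilts are bounded and are absorbed by the penalty, which allows us to perturb infinitely many entries at once.

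\begin{proposition}
\label{pro:well}
The functional $T_{v,\beta}$ has a minimizer for every realization, and $M_{v,\beta}$ is a bounded random variable. Almost surely on the event $\{\eta_i=1\}$, all minimizers have the same $i$-th entry $U_i$. This entry is a bounded random variable, and
\begin{equation}
\label{eq:representation}
\E[U_i\mid\eta_i=1]=\theta^{-1}\,\E\big[M_{v,\beta}\,\eta_i\psi(\xi_i)\big].
\end{equation}
\end{proposition}
\begin{proof}
The functional is convex and lower semi-continuous on the reflexive space $\ell_a$, and it is coercive by \eqref{eq:twosided}. Hence minimizers exist. Comparison with $u=0$ shows that $0\le M_{v,\beta}\le\beta^{1-a}\|v\|_V^a$, and that every minimizer satisfies $\|u\|_a\le2\|v\|_V/d_1$. By truncation, the infimum may be taken over the countably many finitely supported rational sequences, so $M_{v,\beta}$ is measurable.

Now let $\eta_i=1$, freeze all variables except $\xi_i=t$, and denote the minimal value by $g(t)$. If $u$ is a minimizer for the parameter $t$, then
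\[
g(t')\le g(t)-(t'-t)u_i\qquad(|t'|<\tfrac12).
\]
Thus $g$ is Lipschitz continuous, and $u_i=-g'(t)$ at every point of differentiability. This proves the statements on $U_i$. Formula \eqref{eq:representation} follows from \eqref{eq:score} and Fubini's theorem.
\end{proof}

\section{A Lipschitz continuous regularization method}
\label{sec:method}

The upper bound of Theorem~\ref{th:main} is a consequence of the following result, which involves neither a noise level nor a class of solutions. The constants in this section do not depend on $q$.

\begin{theorem}
\label{th:method}
Assume $1\le r<a<\infty$ and \eqref{eq:twosided}. For every $k\in\N$ and every real $m$ with $1\le m\le k$, there is a map $R=R_{k,m}:V\to\Sigma_{2k}$ such that
\begin{align}
\label{eq:instance}
\|R(v)-u\|_r&\lesssim\sigma_k(u)_r+k^{1/r}m^{-1/a}\|Au-v\|_V&&(u\in\ell_r,\ v\in V),\\
\label{eq:lipschitz}
\|R(v)-R(v')\|_r&\lesssim k^{1/r}m^{\nu-1/a}\|v-v'\|_V&&(v,v'\in V).
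\end{align}
\end{theorem}

For the rest of this section, we fix $k$ and $m$ and set $\theta=m/k$.

\subsection{Parameter choice}
The parameter $\beta$ is determined from the data by
\[
\beta(v)=\inf_{u\in\ell_r}D(v,u),\qquad
D(v,u)=m^{-1/a}\|Au-v\|_V+k^{-1/r}\sigma_k(u)_r .
\]
Evidently,
\begin{equation}
\label{eq:betalip}
|\beta(v)-\beta(v')|\le m^{-1/a}\|v-v'\|_V .
\end{equation}
For each $v\in V$ we fix a reference element $u^v\in\ell_r$ with
\begin{equation}
\label{eq:reference}
D(v,u^v)\le2\beta(v).
\end{equation}
This is possible also for $\beta(v)=0$. In that case, a minimizing sequence converges in $\ell_a$ by \eqref{eq:twosided}, and its limit $u^v$ satisfies $Au^v=v$ and $\sigma_k(u^v)_a=0$, i.e.~$u^v\in\Sigma_k$.

From Lemma~\ref{lem:basics}(b), \eqref{eq:twosided} and $m\le k$ we obtain
\begin{equation}
\label{eq:compare}
\|u-u'\|_r\lesssim k^{1/r}\big(D(v,u)+D(v',u')+m^{-1/a}\|v-v'\|_V\big)
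\end{equation}
for all $u,u'\in\ell_r$ and $v,v'\in V$.

We now define a preliminary approximation $Y(v)$. If $\beta(v)>0$, we apply Proposition~\ref{pro:well} to $T_{v,\beta(v)}$ and put
\[
Y(v)_i=\E[U_i\mid\eta_i=1]\qquad(i\in\N).
\]
If $\beta(v)=0$, we put $Y(v)=u^v$.

\subsection{The basic estimates}
The penalty in \eqref{eq:T} may be infinite at the element that is to be approximated. As in \cite{PH25} and \cite{MH21}, this is overcome by an auxiliary element obtained from hard thresholding.

\begin{lemma}
\label{lem:pathwise}
Let $v\in V$, $\beta>0$ and $w\in\ell_r$, and put $Z=\sum_i\eta_i\min\{1,|w_i|/\beta\}^r$. For every realization, every minimizer $u$ of $T_{v,\beta}$ satisfies
\[
\beta^{-a}\|Au-v\|_V^a+\beta^{-r}\sum_i\eta_i|u_i-w_i|^r\lesssim\beta^{-a}\|Aw-v\|_V^a+Z .
\]
\end{lemma}
\begin{proof}
Since $T_{v,\beta}(u)=\beta\,T_{v/\beta,1}(u/\beta)$, we may assume $\beta=1$. Let $I=\{i\mid\eta_i=1\}$ and $N=\{i\in I\mid|w_i|\ge1\}$. Define $\uhat$ by setting the entries of $w$ in $I\setminus N$ to zero. Then
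\begin{equation}
\label{eq:aux}
\#N\le Z,\qquad\|\uhat-w\|_a^a\le\|\uhat-w\|_r^r\le Z .
\end{equation}
Put $h=u-\uhat$, $F=\|Au-v\|_V$ and $G=\|A\uhat-v\|_V$. By \eqref{eq:twosided} and \eqref{eq:aux},
\begin{equation}
\label{eq:FG}
d_1\|h\|_a\le F+G,\qquad G^a\lesssim\|Aw-v\|_V^a+Z .
\end{equation}
In passing from $\uhat$ to $u$, the $i$-th penalty term increases by at least $\frac12|h_i|$ for $i\in I\setminus N$, and it decreases by at most $\frac32|h_i|$ for $i\in N$. Hence $T_{v,1}(u)\le T_{v,1}(\uhat)<\infty$ and H\"older's inequality give
\[
F^a+\frac12\sum_{i\in I}|h_i|\le G^a+2\sum_{i\in N}|h_i|\le G^a+\frac2{d_1}Z^{1-1/a}(F+G).
\]
By Young's inequality, $F^a+\sum_{i\in I}|h_i|\lesssim G^a+Z$. In view of \eqref{eq:FG}, the same bound holds for $\|h\|_a^a$. Since $|t|^r\le|t|+|t|^a$ for real $t$, it also holds for $\sum_{i\in I}|h_i|^r$. Together with \eqref{eq:aux} and \eqref{eq:FG}, this proves the lemma.
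\end{proof}

For $\beta(v)>0$, we shall apply the lemma with $w=u^v$. Consider the random variable
\begin{equation}
\label{eq:X}
X=m+\sum_i\eta_iz_i,\qquad z_i=\min\{1,|u^v_i|/\beta(v)\}^r\in[0,1].
\end{equation}
By \eqref{eq:reference} we have $\sum_iz_i\le k+\beta(v)^{-r}\sigma_k(u^v)_r^r\le(1+2^r)k$. So the mean and the variance of $\sum_i\eta_iz_i$ are both at most $(1+2^r)m$. Since $m\ge1$, it follows that
\begin{equation}
\label{eq:moments}
\E X^2\lesssim m^2,\qquad\E[X\mid\eta_i=1]\le1+\E X\lesssim m .
\end{equation}

\begin{proposition}
\label{pro:accuracy}
For all $v\in V$ we have $\|Y(v)-u^v\|_r\lesssim k^{1/r}\beta(v)$.
\end{proposition}
\begin{proof}
We may assume $\beta=\beta(v)>0$. By \eqref{eq:reference}, $\beta^{-a}\|Au^v-v\|_V^a\le2^am$. Jensen's inequality, Lemma~\ref{lem:pathwise} and \eqref{eq:moments} yield
\[
\|Y(v)-u^v\|_r^r\le\theta^{-1}\,\E\sum_i\eta_i|U_i-u^v_i|^r\lesssim\theta^{-1}\beta^r\,\E X\lesssim k\beta^r. \qedhere
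\]
\end{proof}

The next proposition is the key step. No attempt is made to compare individual minimizers, since \eqref{eq:representation} requires only a comparison of minimal values.

\begin{proposition}
\label{pro:stability}
Let $v,v'\in V$ and $t=m^{-1/a}\|v-v'\|_V$. If $2t<\max\{\beta(v),\beta(v')\}$, then
\[
\|Y(v)-Y(v')\|_\infty\lesssim mt,\qquad\|Y(v)-Y(v')\|_2\lesssim(km)^{1/2}t .
\]
\end{proposition}
\begin{proof}
Write $\beta=\beta(v)$ and $\beta'=\beta(v')$. By symmetry we may assume $\beta'\le\beta$, and then $\beta/2<\beta-t\le\beta'$ by \eqref{eq:betalip}. We apply Lemma~\ref{lem:pathwise} to $T_{v,\beta}$ and to $T_{v',\beta'}$, both times with $w=u^v$. Since $\|Au^v-v'\|_V\le\frac52m^{1/a}\beta$, the right-hand side in the lemma is $\lesssim X$ in both cases, with $X$ from \eqref{eq:X}. Moreover, $\|v-v'\|_V\le\beta X^{1/a}$. Consequently, if $u$ minimizes either of the two functionals, then
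\[
\|Au-v\|_V\le C\beta X^{1/a}\quad\text{and}\quad\|Au-v'\|_V\le C\beta X^{1/a}
\]
with a constant $C\lesssim1$.

The two functionals have the same penalty. Their difference at such an element $u$ is therefore
\[
f(\|Au-v\|_V,\beta)-f(\|Au-v'\|_V,\beta'),\qquad\text{where } f(x,y)=x^ay^{1-a}.
\]
On the rectangle $[0,C\beta X^{1/a}]\times[\beta/2,\beta]$ we have $|\partial_xf|\lesssim X^{1-1/a}$ and $|\partial_yf|\lesssim X$. We insert a minimizer of each functional into the other one. For $\Delta=M_{v,\beta}-M_{v',\beta'}$ this gives
\begin{equation}
\label{eq:Delta}
|\Delta|\lesssim X^{1-1/a}m^{1/a}t+Xt\le2Xt .
\end{equation}

By \eqref{eq:representation}, we have $Y(v)_i-Y(v')_i=\theta^{-1}\E[\Delta\,\eta_i\psi(\xi_i)]$. As $\xi_i$ is independent of $(X,\eta_i)$, the estimates \eqref{eq:Delta} and \eqref{eq:moments} imply
\[
|Y(v)_i-Y(v')_i|\lesssim t\,\E[X\mid\eta_i=1]\;\E|\psi(\xi_i)|\lesssim mt .
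\]
Finally, by \eqref{eq:score} the random variables $\eta_i\psi(\xi_i)$ are pairwise orthogonal and have second moment $4\pi^2\theta$. Bessel's inequality gives
\[
\|Y(v)-Y(v')\|_2^2\le4\pi^2\theta^{-1}\,\E\Delta^2\lesssim\theta^{-1}m^2t^2=kmt^2. \qedhere
\]
\end{proof}

\subsection{Post processing and proof of Theorem~\ref{th:method}}
In \cite{PH25}, a final hard thresholding step provides sparsity. We use soft thresholding in order to retain continuity. By Proposition~\ref{pro:accuracy} and \eqref{eq:reference}, there is a constant $\tau\lesssim1$ such that $\sigma_k(Y(v))_r\le\tau k^{1/r}\beta(v)$ for all $v\in V$. Our method is
\[
R(v)=\soft_{\tau\beta(v)}\big(Y(v)\big).
\]
Lemma~\ref{lem:basics}(c) and Proposition~\ref{pro:accuracy} show that
\begin{equation}
\label{eq:Rclose}
R(v)\in\Sigma_{2k},\qquad\|R(v)-u^v\|_r\lesssim k^{1/r}\beta(v).
\end{equation}
For any $u\in\ell_r$ we have $\beta(v)\le D(v,u)$. So \eqref{eq:reference}, \eqref{eq:Rclose} and \eqref{eq:compare} with $v'=v$, $u'=u^v$ yield $\|R(v)-u\|_r\lesssim k^{1/r}D(v,u)$. This is \eqref{eq:instance}.

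With $t=m^{-1/a}\|v-v'\|_V$, the remaining claim \eqref{eq:lipschitz} reads
\[
\|R(v)-R(v')\|_r\lesssim k^{1/r}m^\nu t .
\]
If $\max\{\beta(v),\beta(v')\}\le2t$, then \eqref{eq:reference}, \eqref{eq:compare} and \eqref{eq:Rclose} even give the bound $k^{1/r}t$. Otherwise, Proposition~\ref{pro:stability} applies to $y=Y(v)-Y(v')$. Let $\Gamma$ be the union of the supports of $R(v)$ and $R(v')$, so that $\#\Gamma\le4k$. By \eqref{eq:soft} and \eqref{eq:betalip},
\[
\|R(v)-R(v')\|_r\le\Big(\sum_{i\in\Gamma}|y_i|^r\Big)^{1/r}+(4k)^{1/r}\tau t .
\]
The first term on the right is at most
\begin{align*}
(4k)^{1/r-1/2}\|y\|_2&\lesssim k^{1/r}m^{1/2}t&&\text{if } r\le2,\\
\|y\|_2^{2/r}\|y\|_\infty^{1-2/r}&\lesssim k^{1/r}m^{1-1/r}t&&\text{if } r>2 .
\end{align*}
This proves Theorem~\ref{th:method}. \qed

\section{Lower bounds}
\label{sec:lower}

In this section, $Q=[-\frac12,\frac12]^n$ is regarded as a set of sequences supported on $\{1,\ldots,n\}$, and $r'\in(1,\infty]$ is the exponent conjugate to $r$.

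\subsection{Linearization}
Passing from Lipschitz maps to linear ones by differentiation goes back to Lindenstrauss \cite{Lin64}; see also \cite{JL84}. Trace estimates are the classical tool for bounding projection constants from below \cite{TJ89}. Our maps invert the operator only approximately. We deal with this by an integration by parts, as in the van Trees inequality \cite{GL95}.

\begin{lemma}
\label{lem:trace}
Let $\phi$ be a random vector in $\R^n$ on a finite probability space $\Omega$. Put $W=L^1(\Omega)$, and define $J:\R^n\to W$ by $Jx=\langle\phi,x\rangle$. Let $F$ be a Lipschitz map from a neighbourhood of $J(Q)$ in $W$ into $\ell_r$ such that
\[
\|F(Jx)-x\|_r\le n^{1/r}/200\qquad(x\in Q).
\]
Then $\Lip(F)\cdot\E\|\phi\|_{r'}\ge n/2$.
\end{lemma}
\begin{proof}
We discard all entries of $F$ beyond the $n$-th and truncate the others to $[-\frac12,\frac12]$. This increases neither the error nor the Lipschitz constant. Next we convolve $F$, in the finite-dimensional space $W$, with a smooth probability density of small support. We may thus assume that $F$ is smooth near $J(Q)$, has values in $Q$, and that $e(x)=F(Jx)-x$ satisfies $\|e(x)\|_r\le n^{1/r}/160$ on $Q$. Then
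\[
\|e(x)\|_2^2\le\|e(x)\|_\infty\|e(x)\|_1\le n/160\qquad(x\in Q).
\]
Let $\xi\in Q$ have independent entries with density $\rho$. By \eqref{eq:score} and the Cauchy--Schwarz inequality,
\[
|\E\operatorname{div}e(\xi)|=\Big|\E\sum_{i=1}^ne_i(\xi)\psi(\xi_i)\Big|\le\frac{2\pi n}{\sqrt{160}}<\frac n2 .
\]
Since $\operatorname{div}(F\circ J)=n+\operatorname{div}e$, there is $x\in Q$ such that the derivative $G=F'(Jx)$ satisfies $\operatorname{tr}(GJ)\ge n/2$.

The operator $G:L^1(\Omega)\to(\R^n,\|\cdot\|_r)$ has norm at most $\Lip(F)$. Evaluating it at the normalized indicator functions of the atoms, we see that $Gf=\E[fg]$ with a random vector $g$ satisfying $\|g\|_r\le\Lip(F)$. Therefore
\[
n/2\le\operatorname{tr}(GJ)=\E\langle\phi,g\rangle\le\Lip(F)\,\E\|\phi\|_{r'}. \qedhere
\]
\end{proof}

\subsection{Spaces of continuous functions}
In a space $C(K)$, the noise can be used to bring the data of different solutions closer together than the exact data are. This effect produces the factor $\mu^{\nu-1/a}$ in \eqref{eq:Lambda}.

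\begin{proposition}
\label{pro:lower}
Let $V=C(K)$, $n\in\N$ and $b,\delta>0$. Let $R$ map the closed $\delta$-neighbourhood of $A(bQ)$ into $\ell_r$, and assume that
\[
\|R(v)-u\|_r\le bn^{1/r}/200\qquad\text{whenever } u\in bQ,\ \|Au-v\|_V\le\delta .
\]
Then
\[
\Lip(R)\gtrsim
\begin{cases}
n^{1/r+1/2-1/a}&\text{if } a\le2,\\[1mm]
n^{1/r}\max\{1,(\delta/b)^a\}^{\nu-1/a}&\text{if } a>2 .
\end{cases}
\]
\end{proposition}
\begin{proof}
We may assume $\Lip(R)<\infty$. Put $m=(\delta/(2d_2b))^a$.

\emph{Step 1: the random vector.} For a real number $l\ge1$, let $\phi$ have independent symmetric entries in $\{-1,0,1\}$ with $\Prob(\phi_i\ne0)=1/l$. Let $W$ and $J$ be as in Lemma~\ref{lem:trace}. Then $\E\|\phi\|_{r'}\le(n/l)^{1-1/r}$, and
\[
\E(Jx)^2=\|x\|_2^2/l,\qquad\E(Jx)^4\le3\big(\E(Jx)^2\big)^2+\|x\|_4^4/l .
\]
Suppose that $l=1$, or that $\|x\|_\infty\le1$ and $\|x\|_2^2\ge l$. In both cases we have $\|x\|_4^4/l\le(\E(Jx)^2)^2$. H\"older's inequality $\E(Jx)^2\le(\E|Jx|)^{2/3}(\E(Jx)^4)^{1/3}$ then gives
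\begin{equation}
\label{eq:khintchine}
\|x\|_2\le2\sqrt l\,\|Jx\|_W .
\end{equation}

\emph{Step 2: the perturbed data.} Assume that $\lambda>0$ satisfies
\begin{equation}
\label{eq:lambda}
\|x\|_a\le m^{1/a}+\lambda\|Jx\|_W\qquad(x\in\R^n,\ \|x\|_\infty\le1).
\end{equation}
Following McShane's extension formula \cite{McS34}, we define
\[
\Phi(w)(z)=b\,\sup_{x\in Q}\big\{(Ax)(z)-d_2\lambda\|w-Jx\|_W\big\}\qquad(w\in W,\ z\in K).
\]
The compact set $A(Q)$ is equicontinuous, so $\Phi(w)\in C(K)$. The map $\Phi:W\to C(K)$ has Lipschitz constant at most $bd_2\lambda$. For $x\in Q$, the estimates \eqref{eq:twosided} and \eqref{eq:lambda} give, pointwise on $K$,
\[
0\le\Phi(Jx)-A(bx)\le bd_2\sup_{x'\in Q}\big\{\|x'-x\|_a-\lambda\|J(x'-x)\|_W\big\}\le\frac\delta2 .
\]
Hence $F=b^{-1}R\circ\Phi$ is defined in a neighbourhood of $J(Q)$ and satisfies the assumptions of Lemma~\ref{lem:trace}, with $\Lip(F)\le d_2\lambda\Lip(R)$. We conclude that
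\begin{equation}
\label{eq:lowerlambda}
\Lip(R)\ge\frac{n^{1/r}\,l^{1-1/r}}{2d_2\lambda}.
\end{equation}

\emph{Step 3: the choice of $l$ and $\lambda$.} If $a\le2$, then \eqref{eq:khintchine} shows that \eqref{eq:lambda} holds with $l=1$ and $\lambda=2n^{1/a-1/2}$. If $a>2$, it holds with $l=1$ and $\lambda=2$. In view of \eqref{eq:lowerlambda}, this proves the proposition unless $a>2$ and $m>1$.

In the remaining case, let $1\le l\le m$ and $\|x\|_\infty\le1$, so that $\|x\|_a\le\|x\|_2^{2/a}$. If $\|x\|_2^2\le m$, then $\|x\|_a\le m^{1/a}$. Otherwise \eqref{eq:khintchine} applies, and
\[
\|x\|_a\le m^{1/a-1/2}\|x\|_2\le2\sqrt l\,m^{1/a-1/2}\|Jx\|_W .
\]
So \eqref{eq:lambda} holds with $\lambda=2\sqrt l\,m^{1/a-1/2}$, and \eqref{eq:lowerlambda} becomes
\[
\Lip(R)\gtrsim n^{1/r}m^{1/2-1/a}\,l^{1/2-1/r}.
\]
We take $l=1$ for $r\le2$ and $l=m$ for $r>2$. In both cases the right-hand side equals $n^{1/r}m^{\nu-1/a}$.
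\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\label{sec:proof}

\emph{The upper bound in (a).} By Theorem~\ref{th:method} and Lemma~\ref{lem:basics}(a), the error of $R_{k,m}$ in \eqref{eq:accuracy} is at most
\begin{equation}
\label{eq:twoterms}
Ck^{1/r-1/q}+Ck^{1/r}m^{-1/a}\delta
\end{equation}
with $C\lesssim1$. Let $k=\lceil c_1\kappa\rceil$, where the constant $c_1\ge1$ is so large that the first term is at most $\eps/2$. The assumption $c_0\delta^\gamma\le\eps$ means $\delta\le c_0^{-1/\gamma}\kappa^{1/a-1/q}$. For $m=k$, the second term is therefore $\lesssim c_0^{-1/\gamma}\eps$. For $m=c_2\mu$ it is $\lesssim c_2^{-1/a}\eps$, because $\mu^{-1/a}\delta\le\kappa^{-1/q}$. We fix $c_0,c_2\ge1$ so large that it is at most $\eps/2$ in both cases.

If $a\le2$, we choose $m=k$ and note that $\nu=\frac12$. If $a>2$, we choose $m=\min\{k,c_2\mu\}$ and note that $\nu>1/a$. In both cases \eqref{eq:accuracy} holds, and \eqref{eq:lipschitz} gives $\Lip(R_{k,m})\lesssim\Lambda(\delta,\eps)$.

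\smallskip
\emph{The lower bound in (a).} Let $n=\lfloor(4\eps)^{-qr/(r-q)}\rfloor\asymp\kappa$, and let $u\in B_q$ have $n$ entries equal to $n^{-1/q}$. Then $\|u\|_r\ge4\eps$, and \eqref{eq:accuracy} implies $\|R(Au)-R(0)\|_r\ge\frac12\|u\|_r$. Thus
\[
\Lip(R)\ge\frac{\|u\|_r}{2d_2\|u\|_a}\asymp\kappa^{1/r-1/a}.
\]

\smallskip
\emph{Item (b).} For $\eps>1/200$ we have $\Lambda\asymp1$, and the claim follows from (a). Otherwise, put
\begin{equation}
\label{eq:nb}
n=\lfloor(200\eps)^{-qr/(r-q)}\rfloor\asymp\kappa,\qquad b=n^{-1/q}.
\end{equation}
Then $bQ\subset B_q$, $\eps\le bn^{1/r}/200$ and $\max\{1,(\delta/b)^a\}\asymp\mu$. Proposition~\ref{pro:lower} gives $L\gtrsim\Lambda$.

\smallskip
\emph{Item (c).} For $k\in\N$, let $R(v)=\soft_{t(v)}(Pv)$ with $t(v)=k^{-1/a}\sigma_k(Pv)_a$. By Lemma~\ref{lem:basics}(c) we have $R(v)\in\Sigma_{2k}$. Hence \eqref{eq:soft} and H\"older's inequality give
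\[
\|R(v)-R(v')\|_r\le\big((4k)^{1/r-1/a}+(4k)^{1/r}k^{-1/a}\big)\|P(v-v')\|_a ,
\]
i.e.~$\Lip(R)\lesssim k^{1/r-1/a}$. Now let $u\in B_q$ and $\|Au-v\|_V\le\delta$, and let $w$ consist of $k$ largest entries of $u$. Since $R(Aw)=w$, we obtain
\[
\|R(v)-u\|_r\le\sigma_k(u)_r+\Lip(R)\big(\delta+d_2\sigma_k(u)_a\big)\lesssim k^{1/r-1/q}+k^{1/r-1/a}\delta .
\]
This is \eqref{eq:twoterms} with $m=k$. Choosing $k$ and $c_0$ as above yields $L\lesssim\kappa^{1/r-1/a}$, and the proof of Theorem~\ref{th:main} is complete. \qed

\begin{remark}\label{rem:final}\mbox{}
\begin{enumerate}
\item We can now verify the case $s=1$ of Example~\ref{ex:rademacher}, in which $\Lambda=\kappa^{1/r}$. By Theorem~\ref{th:main}(a), only the lower bound for $\eps\le1/200$ has to be shown. Take $n$ and $b$ from \eqref{eq:nb}. Let $W\subset L^1(0,1)$ consist of the step functions on the $2^n$ dyadic intervals of length $2^{-n}$, and let $\phi=(\phi_1,\ldots,\phi_n)$, so that $Jx=Ax$. Lemma~\ref{lem:trace}, applied to $F(w)=b^{-1}R(bw)$, gives $\Lip(R)\ge n^{1/r}/2$.

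\item Theorem~\ref{th:main} remains true for the unit ball of weak $\ell_q$. That ball contains $B_q$, and it satisfies Lemma~\ref{lem:basics}(a) up to a constant factor.

\item Sparse solutions, which correspond to $q=0$ in \cite{PH25}, are covered as well. On $\Sigma_k$, the map $R_{k,k}$ has error at most $Ck^{1/r-1/a}\delta$ for all $\delta$ simultaneously, and $\Lip(R_{k,k})\lesssim k^{1/r-1/a+\nu}$. Proposition~\ref{pro:lower} with $n=k$ and $b=200Ck^{-1/a}\delta$ shows that in $C(K)$ this order cannot be improved, even for a single value of $\delta>0$.
\end{enumerate}
\end{remark}

\section{Conclusions and outlook}
\label{sec:outlook}

Under the two-sided estimate \eqref{eq:twosided}, the data space has no influence on the attainable convergence rate, but it changes the attainable Lipschitz constant by a power of the sparsity level. We have determined the best and the worst case up to constant factors. Averaged Tikhonov minimizers attain the worst-case bound in every Banach space, and they are optimal in this respect for every such operator into $C(K)$.

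Several questions remain open. For data spaces between the two extremes, such as $L^s$ with $1<s<2$ and an uncomplemented range, we have only the two bounds of Theorem~\ref{th:main}(a). It would be interesting to know whether the Rademacher type of $V$ determines the worst case there. Our method is defined through an expectation, and we have not studied how many samples are needed to retain its properties. Finally, $R_{k,m}$ depends on the sparsity level $k$. We do not know whether $k$ can be adapted to an unknown index $q$ without a further loss of stability.

\end{document}
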